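\documentclass[11pt,draftclsnofoot,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}_\epsilon}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}
\title{Computing Sensitive Functions Through an Untrusted Relay with Separate Downlinks: The Rate--Equivocation Region under Vanishing Symbol Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study users who hold correlated finite memoryless sources and are connected only through an honest but curious relay. Each user uploads one message, receives one reply over its own link, and outputs a function of all the sources with vanishing symbol error probability. We determine the entire tradeoff among upload rates, download rates and equivocation at the relay for sensitive demands, meaning that any two values held by a group of users can be told apart by a function wanted outside the group. All cut-set bounds are met at once, with no algebraic assumption on the functions. In our code each user uploads an unordered set of bin indices, from which the relay matches up the users' source segments without learning their positions. The same idea gives the region for a broadcast downlink under an additional information condition. It also gives two secret key regions: one for any number of users, with unconstrained uplinks and a second round of vanishing rate, and one for a single round in which one user only transmits and the other has an unconstrained uplink.
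\end{abstract}

\section{Introduction}
A cloud server that processes the data of its clients can send them much less than a server that merely forwards the data. This usually has two costs. The clients must upload enough for the server to understand the data, and the server then knows the data. Kittichokechai, Schaefer and Caire \cite{ksc} formalized this tension for secret key generation between two users who communicate through an untrusted relay. In their scheme the relay adds two bin indices and decodes nothing. When the relay is trusted and knows both sources, they obtain a better downlink tradeoff by letting it process the sources jointly.

In this work we ask whether a relay has to know the sources in order to process them. Suppose that two users observe $X_1^n$ and $X_2^n$ and that user $l$ wants $F_l=f_l(X_1,X_2)$ at every time instant. Forwarding bin indices takes upload rates $H(X_1|X_2)$ and $H(X_2|X_1)$, but then each user downloads as much as the other uploads. A relay that decodes both sources reduces the downloads to $H(F_l|X_l)$, but needs a total upload of $H(X_1,X_2)$ and learns everything. We show that, with a separate downlink to each user and vanishing symbol error probability, the smaller uploads and the smaller downloads are achievable \emph{together}, for every finite source and every pair of functions. The code also leaves the relay with equivocation $\min\{H(S),I(X_1;X_2)\}$ about every function $S$ of the sources.

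Our main result, Theorem~\ref{thm:main}, gives this construction for any number of users, and a matching converse for sensitive demands (Definition~\ref{def:sensitive}). For two users and a source of full support, these include AND, maximum, equality and comparison. All links are rate-limited, and there is a single round as in \cite{ksc}. Theorem~\ref{thm:broadcast} covers the broadcast downlink of \cite{ksc} for a common sensitive function whose mutual information with each source is at least the secret key capacity. Theorems~\ref{thm:key} and~\ref{thm:oneround} return to key generation and give single-letter regions when all the uplinks, or one of two, are unconstrained. Two questions are left open: whether Theorems~\ref{thm:main} and~\ref{thm:broadcast} hold with vanishing \emph{block} error, and the key region of \cite{ksc} with all three links limited.

Source coding in this topology was studied by Su and El Gamal \cite{su}. Ravi and Dey \cite{ravi} studied function computation in it, with a broadcast downlink, and gave inner bounds for zero error and for vanishing block error. For a decoder that must itself output the function with vanishing block error, K\"orner and Marton \cite{km} beat the Slepian--Wolf rates \cite{sw} by using linearity, while Han and Kobayashi \cite{hk} showed that those rates are necessary for a large class of functions. Our relay outputs the function values only up to a reordering, which the users undo. On the secrecy side, the problem is related to key agreement \cite{maurer,ac93,cn}, to key generation with an omniscient helper \cite{lcv}, and to the secure computability criterion of Tyagi, Narayan and Gupta \cite{tng}, whose scheme lets the computing users recover all the sources.

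Several ingredients of the code are known from other settings. The matching of shuffled correlated records is the subject of database alignment \cite{cullina,shirani}. The saving obtained by not describing the order of a collection appears in \cite{varshney}. Hidden order has been used for secrecy in permutation ciphers \cite{kang} and in cryptography from anonymity \cite{ikos}, where it is supplied by a shared key or an anonymous channel. Here neither is available. Our converse combines the characteristic graph argument of \cite{or} with the entropy decomposition of \cite{cn}.

Section~\ref{sec:comp} treats function computation and Section~\ref{sec:key} treats key generation. Full proofs are in the appendices. Logarithms are to base two, $h(\cdot)$ is the binary entropy function, and typicality is as in \cite{ek}.

\section{Function Computation Through an Untrusted Relay}\label{sec:comp}

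\subsection{Problem Formulation}
Let $\cM=\{1,\dots,M\}$, $M\ge2$, and let $X=(X_1,\dots,X_M)$ have distribution $P$ on a finite set $\mathcal X=\prod_l\mathcal X_l$. The sequence $X^n$ is i.i.d., and user $l$ observes $X_l^n=(X_{l,1},\dots,X_{l,n})$. For $A\subseteq\cM$ and $r\in\mathbb R^M$ write $X_A=(X_l)_{l\in A}$ and $r(A)=\sum_{l\in A}r_l$. A \emph{cut} is a nonempty proper subset of $\cM$.

User $l$ demands $F_l=f_l(X)$. The quantity to be concealed from the relay is $S=s(X)$, for example all the sources or all the demands. Functions act on sequences symbol by symbol. The relay follows the protocol and has no source of its own.

\begin{definition}\label{def:code}
A code of length $n$ consists of deterministic maps that produce
\begin{itemize}
\item an uplink message $W_l\in\mathcal W_l$ from $X_l^n$, for each $l$,
\item a broadcast message $W_c\in\mathcal W_c$ and individual replies $B_l\in\mathcal B_l$ from $W=(W_1,\dots,W_M)$,
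\item an estimate $\hat F_l^n$ from $(X_l^n,W_c,B_l)$, for each $l$. \hfill$\lozenge$
\end{itemize}
\end{definition}

\begin{definition}\label{def:ach}
A nonnegative tuple $((R_l),R_c,(D_l),\Delta)$ is \emph{achievable} if, for every $\delta>0$ and all large $n$, some code satisfies, for all $l$,
\begin{gather}
\tfrac1n\log|\mathcal W_l|\le R_l+\delta,\quad
\tfrac1n\log|\mathcal W_c|\le R_c+\delta,\quad
\tfrac1n\log|\mathcal B_l|\le D_l+\delta,\label{eq:rates}\\
\frac1n\sum_{i=1}^n\Pr(\hat F_{l,i}\ne F_{l,i})\le\delta,\qquad
\frac1nH(S^n|W)\ge\Delta-\delta.\label{eq:error}
\end{gather}
The \emph{rate--equivocation region} is the set of achievable tuples. \hfill$\lozenge$
\end{definition}

\begin{definition}\label{def:sensitive}
The demands are \emph{sensitive} if, for every cut $A$ and any two distinct values $x_A,x_A'$ of positive probability, there are $x_{A^c}$ and $l\in A^c$ such that
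\[
P(x_A,x_{A^c})P(x'_A,x_{A^c})>0\quad\text{and}\quad f_l(x_A,x_{A^c})\ne f_l(x_A',x_{A^c}).
\]
That is, the characteristic graph \cite{or} across every cut is complete. \hfill$\lozenge$
\end{definition}

For two users with a source of full support and a common demand, sensitivity says that the table of the function has distinct rows and distinct columns.

We will use the omniscience region and the secret key capacity of Csisz\'ar and Narayan \cite{cn},
\[
\cO=\{r:\ r(A)\ge H(X_A|X_{A^c})\text{ for every cut }A\},\qquad
C=H(X)-\min_{r\in\cO}r(\cM).
\]
For two users, $C=I(X_1;X_2)$.

\subsection{Results}
\begin{theorem}[Separate Downlinks]\label{thm:main}
Let $R_c=0$. For arbitrary demands, a nonnegative tuple is achievable if there is $r\in\cO$ such that
\begin{align}
R_l&\ge r_l,\quad l\in\cM,\label{eq:up}\\
D_l&\ge H(F_l|X_l),\quad l\in\cM,\label{eq:down}\\
\Delta&\le\min\{H(S),\,H(X)-r(\cM)\}.\label{eq:equiv}
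\end{align}
If the demands are sensitive, these conditions are also necessary.
\end{theorem}

\begin{IEEEproof}
The users cut their sequences into about $2^{L\theta}$ segments of length $L$, with $\theta$ just below $H(X)-r(\cM)$. User $l$ bins each segment at rate about $r_l+\theta$ and uploads the \emph{set} of bin indices. Omitting their order brings the rate down to about $r_l$. The relay lists all jointly typical tuples whose bin indices lie in the uploaded sets. The inequalities defining $\cO$ ensure that almost every member of this list is a true tuple of segments. The relay evaluates the functions on the list and answers each user in the order of that user's own bin indices. Its view is unchanged when the segments are permuted, which gives the equivocation. Appendices~\ref{app:binning} and~\ref{app:main} contain the details and the converse.
\end{IEEEproof}

For two users, $\cO$ has a single minimal point, which gives the following.

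\begin{corollary}\label{cor:two}
For two users, sensitive demands and $R_c=0$, the region is
\begin{gather*}
R_1\ge H(X_1|X_2),\quad R_2\ge H(X_2|X_1),\quad D_1\ge H(F_1|X_1),\quad D_2\ge H(F_2|X_2),\\
\Delta\le\min\{H(S),I(X_1;X_2)\}.
\end{gather*}
\end{corollary}

\begin{remark}
\begin{itemize}
\item[1)] For $\Delta=0$ the condition on the uplinks is simply $(R_l)\in\cO$. Indeed, a point of $\cO$ whose sum exceeds $H(X)$ lies in the Slepian--Wolf region, so it dominates a point of that region with sum $H(X)$. Thus the cut-set bounds are tight, and the sum-rate constraint for decoding at the relay is absent.
\item[2)] At $D_l=H(F_l|X_l)$, user $l$ learns essentially only its own function. By Fano's inequality, the rate of $I(X^n;B_l|X_l^n,F_l^n)\le H(B_l)-I(B_l;F_l^n|X_l^n)$ vanishes with $\delta$.
\item[3)] The number of segments is exponential in $L$, and a vanishing fraction of them may be matched wrongly. This is why \eqref{eq:error} measures symbol errors.
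\end{itemize}
\end{remark}

The next statement does not require sensitivity. Its proof is in Appendix~\ref{app:main}.

\begin{corollary}\label{cor:secure}
Let all users demand the same function $G=g(X)$, and let $S=G$ and $R_c=0$. Then $((D_l),\Delta)$ is achievable for some uplink rates if and only if $D_l\ge H(G|X_l)$ for all $l$ and $\Delta\le\min\{H(G),C\}$.
\end{corollary}

So the leakage rate $\frac1nI(G^n;W)$ can be made to vanish exactly when $H(G)\le C$. The threshold $C$ is that of \cite{tng}, where it is reached with vanishing block error and strong secrecy. Under our weaker criteria it is reached while each user downloads only what a trusted omniscient relay would have to send it.

\begin{theorem}[Broadcast Downlink]\label{thm:broadcast}
Let all users demand the same function $G=g(X)$. Suppose that this demand is sensitive and that $I(G;X_l)\ge C$ for all $l$. Then the rate--equivocation region consists of the nonnegative tuples that satisfy \eqref{eq:up} and \eqref{eq:equiv} for some $r\in\cO$, and
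\[
R_c+D_l\ge H(G|X_l),\quad l\in\cM.
\]
\end{theorem}

\begin{IEEEproof}
The uplink is unchanged. The relay bins the segments of $G^n$ and broadcasts the unordered set of their indices. The assumption on $I(G;X_l)$ lets each user find, by joint typicality, the one that belongs to each of its own segments. See Appendix~\ref{app:broadcast}.
\end{IEEEproof}

\subsection{Examples and Discussion}
Let $X_1,X_2$ be uniform bits that differ with probability $p\in(0,1/2]$, and let $G=X_1\wedge X_2$. The condition of Theorem~\ref{thm:broadcast} reads $h(\frac{1-p}2)+\frac12h(p)\ge1$. It holds at $p=0$ and at $p=1/2$, and hence in between by concavity. In the topology of \cite{ksc,ravi}, where $D_1=D_2=0$, the optimal rates are therefore
\[
R_1=R_2=h(p),\qquad R_c=\tfrac12h(p).
\]
Adding bin indices at the relay doubles $R_c$. Decoding both sources there raises $R_1+R_2$ to $1+h(p)$.

Next let $X_1$ be uniform on $\{1,\dots,q\}$. Let $X_2=X_1$ with probability $1-p$, and let it otherwise be uniform on the other values. Both users want $G=1\{X_1<X_2\}$. For $q=2^{16}$ and $p=0.1$, Corollary~\ref{cor:two} gives uploads of $2.07$ bits each and downloads of at most $h(p/2)<0.29$ bit, with vanishing leakage rate about $G^n$. Forwarding needs downloads of $2.07$ bits. Decoding at the relay needs a total upload of $18.07$ bits.

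For any number of users and any source of full support on $\{1,\dots,q\}^M$, the ranking of $X_1,\dots,X_M$, with ties recorded, is a sensitive demand. To separate $x_a<x_a'$ for $a\in A$, give a user outside $A$ the value $x_a'$. Theorem~\ref{thm:main} thus determines the region for ranking over separate downlinks.

\section{Secret Key Generation Through an Untrusted Relay}\label{sec:key}

\subsection{Problem Formulation}
User $l$ now outputs a key $K_l$ in place of $\hat F_l^n$. Following \cite{ksc}, a key rate $R_k$ is achievable with given link rates if Definition~\ref{def:ach} holds with \eqref{eq:error} replaced by
\begin{equation}\label{eq:keydef}
\Pr(K_1=\dots=K_M)\ge1-\delta,\quad \tfrac1nH(K_1)\ge R_k-\delta,\quad \tfrac1nI(K_1,\dots,K_M;W)\le\delta.
\end{equation}
The whole keys must agree, so this is a block error criterion. In a protocol with several rounds, the exchange in Definition~\ref{def:code} is repeated, and each message may depend on everything its sender has received. Then $W_l$, $W_c$ and $B_l$ denote all the messages on the respective links.

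\subsection{Results}
\begin{theorem}[Unconstrained Uplinks]\label{thm:key}
Allow any finite number of rounds. A nonnegative tuple $(R_c,(D_l),R_k)$ is achievable for some uplink rates if and only if
\begin{align}
R_c+D_l&\ge I(V;X|X_l),\quad l\in\cM,\label{eq:k1}\\
R_k&\le I(V;X_l)+D_l,\quad l\in\cM,\label{eq:k2}\\
R_k&\le\min\{I(V;X),\,C\}\label{eq:k3}
\end{align}
for some $P_{V|X}$ with $|\mathcal V|\le|\mathcal X|+M$. Two rounds suffice, the second of arbitrarily small rate. If $R_c=0$, any point of $\cO$ with minimum sum can serve as the uplink rates.
\end{theorem}

\begin{IEEEproof}
The relay quantizes each tuple on its list and delivers the codewords to the users. It knows which codewords occur but not where, and the key is extracted from their order. The second round corrects the few remaining disagreements. See Appendix~\ref{app:key}.
\end{IEEEproof}

\begin{remark}
For $R_c=0$, \eqref{eq:k2} follows from \eqref{eq:k1} and \eqref{eq:k3}. What remains is the region for generating common randomness with an omniscient helper and no secrecy at all \cite{ac98,lcv}, truncated at $R_k\le C$.
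\end{remark}

The second round is not needed if the key is fixed by one user's observation. This is the situation when a device enrolls a key and stores helper data in the cloud, and another device later retrieves the key. The enrolling user's uplink may then be limited as well.

\begin{theorem}[Transmit-Only User]\label{thm:oneround}
Let $M=2$, allow one round, and let user~1 receive nothing, so that $W_c$ and $B_1$ are constant. The set of $(R_1,D_2,R_k)$ achievable for some $R_2$ is the closure of the set of nonnegative triples with
\begin{gather*}
R_1\ge I(U;X_1|X_2),\qquad D_2\ge I(V;X_1|X_2),\\
R_k\le\min\{I(V;X_1),\,I(U;X_2)\}
\end{gather*}
for some finite random variables such that $V-U-X_1-X_2$ is a Markov chain.
\end{theorem}

\begin{IEEEproof}
The relay matches segments using the fine description $U$ and delivers only the coarse description $V$. See Appendix~\ref{app:oneround}.
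\end{IEEEproof}

\subsection{Comparison to Network Coding at the Relay}
Consider the example of \cite{ksc}, in which $X_1,X_2$ are jointly Gaussian with unit variances and correlation $\rho\in(0,1)$. With fast uplinks, the key rate obtained there is
\[
\frac12\log\frac{1-\rho^22^{-4R_c}}{1-\rho^2},
\]
which approaches $I(X_1;X_2)$ only as $R_c\to\infty$.

Our achievability results apply to this source by the usual discretization \cite{ek}. In Theorem~\ref{thm:oneround} take $U=X_1$ and $V=X_1+Z$, where $Z$ is independent Gaussian noise of variance $(1-\rho^2)/\rho^2$. Every key rate below $I(X_1;X_2)$ is then achievable, with large enough uplink rates, once
\[
D_2>\tfrac12\log(1+\rho^2).
\]
This is a one-round code in the model of \cite{ksc}, with $R_c=D_2$. In Theorem~\ref{thm:key} take $R_c=0$ and $V=X_1+X_2+Z$, with noise variance $2(1+\rho)(1-\rho^2)/\rho^2$. The same key rates are then achievable once
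\[
D_1=D_2>\frac12\log\Big(1+\frac{\rho^2}{2(1+\rho)}\Big),
\]
and the right side is below $0.161$ bit for every $\rho$.

\appendices

\section{Unordered Binning}\label{app:binning}
All our codes work on \emph{frames} of $N=mL$ source symbols, where $m=\lceil2^{L\theta}\rceil$ for some $\theta\ge0$. A frame consists of i.i.d.\ \emph{segments} $\bX^{(1)},\dots,\bX^{(m)}\in\mathcal X^L$. User $l$ holds the components $\bX_l^{(j)}$. Let $\Omega$ be the multiset of the $m$ segments, and let $\bX$ denote a generic segment.

We use the following facts about the typical sets $\cT$ of length $L$ \cite[Ch.~2]{ek}, in which $\delta_\epsilon\to0$ as $\epsilon\to0$:
\begin{itemize}
\item $|\cT(X)|\le2^{L(H(X)+\delta_\epsilon)}$, and similarly for conditional typical sets.
\item $\Pr(\bX_A=\bx_A)\le2^{-L(H(X_A)-\delta_\epsilon)}$ for typical $\bx$.
\item For any $P_{V|X}$ and any fixed $\bv$,
\begin{equation}\label{eq:jt}
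\Pr\big((\bv,\bX_A)\in\cT\big)\le2^{-L(I(V;X_A)-\delta_\epsilon)}.
\end{equation}
\end{itemize}
We first fix a small $\gamma>0$, and then a small $\epsilon$ with $(M+1)\delta_\epsilon<\gamma$. The notation $o(\cdot)$ refers to $L\to\infty$. A code for all large $n$ is obtained by fixing a large $L$, repeating the frame code and ignoring the last incomplete frame.

\begin{lemma}\label{lem:order}
Let $Z_j=\phi_L(\bX^{(j)})$ have distribution $P_Z$, and suppose that $\Pr(P_Z(Z_1)>2^{-La})\to0$. Then
\[
\tfrac1NH(Z_1,\dots,Z_m|\Omega)\ge\min\{a,\theta\}-o(1).
\]
\end{lemma}

\begin{IEEEproof}
Let $\nu_z$ be the number of indices $j$ with $Z_j=z$. Given $\Omega$, the sequence $(Z_j)$ is uniform over its $m!/\prod_z\nu_z!$ rearrangements. Since $m!\ge(m/e)^m$ and $\nu!\le\nu^\nu$,
\[
H(Z_1,\dots,Z_m|\Omega)\ge m\log\frac me-\mathrm E\sum_{j=1}^m\log\nu_{Z_j}
=m\Big(\log\frac me-\mathrm E\log\nu_{Z_1}\Big).
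\]
By Jensen's inequality, $\mathrm E[\log\nu_{Z_1}|Z_1]\le\log(1+mP_Z(Z_1))$. This is at most $1+(\log m-La)^+$ when $P_Z(Z_1)\le2^{-La}$. Otherwise we use $\nu_{Z_1}\le m$. The entropy is therefore at least
\[
m\big(\min\{\log m,La\}-\log(2e)-o(1)\log m\big).
\]
Dividing by $mL$ proves the claim.
\end{IEEEproof}

Fix $r\in\cO$ with $\theta_0=H(X)-r(\cM)\ge0$, and put $\theta=(\theta_0-\gamma)^+$. For every nonempty $A\subseteq\cM$,
\begin{equation}\label{eq:dual}
H(X_A)\ge r(A)+\theta_0.
\end{equation}
This is an equality for $A=\cM$, and otherwise it restates the constraint of $\cO$ for the cut $A^c$. Note also that every $r_l\ge0$.

\textit{Codebook generation:} Let $Q_l=m\lceil2^{L(r_l+2\gamma)}\rceil$. Draw independent uniformly random maps $h_l:\mathcal X_l^L\to[1:Q_l]$.

\textit{Encoding:} User $l$ sends the set $W_l=\{h_l(\bX_l^{(j)}):1\le j\le m\}$. A set of size $Q\ge m$ has at most $(eQ/m)^m$ subsets of size at most $m$. The rate is therefore at most $r_l+2\gamma+o(1)$. For every choice of the maps, $W$ is a function of $\Omega$.

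\textit{Relay list:} The relay forms
\[
\cL=\{\bx\in\cT(X):\ h_l(\bx_l)\in W_l\text{ for all }l\}.
\]
For $b\in W_l$, let $\hat\bx(l,b)$ be the lexicographically first $\bx\in\cL$ with $h_l(\bx_l)=b$, if there is one. Call segment $j$ \emph{resolved} if $\bX^{(j)}\in\cL$ and every other $\bx\in\cL$ has $h_l(\bx_l)\ne h_l(\bX_l^{(j)})$ for all $l$. In that case
\begin{equation}\label{eq:resolved}
\hat\bx\big(l,h_l(\bX_l^{(j)})\big)=\bX^{(j)}\quad\text{for every }l.
\end{equation}

\begin{lemma}\label{lem:list}
Averaged over the maps, $\mathrm E|\cL|\le(1+o(1))m$, and each segment is resolved with probability $1-o(1)$.
\end{lemma}

\begin{IEEEproof}
Call $\bx\in\cL$ \emph{spurious} if it is not one of the $m$ segments. For such an $\bx$, let $A_0$ be the set of users $l$ for which $\bx_l$ differs from all the $\bX_l^{(j)}$. For each other user, take the least $j$ with $\bx_l=\bX_l^{(j)}$, and group these users according to $j$. This gives nonempty sets $A_1,\dots,A_k$ that partition $\cM\setminus A_0$, with distinct indices $j_1,\dots,j_k$. Since $\bx$ is spurious, the case $k=1$, $A_0=\emptyset$ does not occur.

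Fix a pattern $(A_0,\dots,A_k)$, a typical $\bx$, and one of the at most $m^k$ choices of indices. The events $\bx_{A_t}=\bX_{A_t}^{(j_t)}$, $1\le t\le k$, are independent. Given the source, for $l\in A_0$ the value $h_l(\bx_l)$ is independent of $W_l$. It lies in $W_l$ with probability at most $m/Q_l$, independently over $l\in A_0$. Hence the expected number of spurious members with this pattern is at most
\begin{align*}
&m^k\,2^{L(H(X)+\delta_\epsilon)}\,2^{-L(r(A_0)+2\gamma|A_0|)}\prod_{t=1}^k2^{-L(H(X_{A_t})-\delta_\epsilon)}\\
&\qquad\overset{(a)}{\le}m\,2^{L(M+1)\delta_\epsilon}\Big[(m2^{-L\theta_0})^{k-1}\,2^{-2L\gamma|A_0|}\Big],
\end{align*}
where $(a)$ follows from \eqref{eq:dual} and $H(X)=r(\cM)+\theta_0$. The bracket is at most $2^M2^{-L\gamma}$ in every case:
\begin{itemize}
\item If $k=0$, then $|A_0|=M$ and $m\ge2^{L(\theta_0-\gamma)}$.
\item If $k=1$, then $|A_0|\ge1$.
\item If $k\ge2$, then $m\ge2$, so $\theta=\theta_0-\gamma$ and $m2^{-L\theta_0}\le2\cdot2^{-L\gamma}$.
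\end{itemize}
The number of patterns depends only on $M$. So the expected number of spurious members is $o(m)$, which proves the first claim.

If segment $j$ is unresolved, one of the following holds:
\begin{itemize}
\item[(i)] It is atypical.
\item[(ii)] It is typical, and $h_l(\bX_l^{(j)})=h_l(\bX_l^{(j')})$ for some $l$ and some $j'\ne j$.
\item[(iii)] Neither (i) nor (ii) holds, and $h_l(\bX_l^{(j)})=h_l(\bx_l)$ for some $l$ and some spurious $\bx$.
\end{itemize}
Case (i) has probability $o(1)$. Case (ii) has probability at most
\[
\sum_l(m-1)\big(2^{-L(H(X_l)-\delta_\epsilon)}+1/Q_l\big)=o(1),
\]
because $m-1\le2^{L(\theta_0-\gamma)}$ and $H(X_l)\ge\theta_0$ by \eqref{eq:dual}. Each spurious member accounts for at most $M$ segments in case (iii), so the expected number of such segments is $o(m)$. The segments are exchangeable, and the second claim follows.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:secure}}\label{app:main}
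\textit{Achievability:} Since $\Delta\ge0$, \eqref{eq:equiv} gives $\theta_0\ge0$. Use the uplink of Appendix~\ref{app:binning}. The reply $B_l$ has one entry for each $b\in W_l$, in increasing order of $b$, and is padded to $m$ entries. With $\bx=\hat\bx(l,b)$, the entry is the index of $f_l(\bx)$ in the conditional typical set $\cT(F_l|\bx_l)$. The sequence $f_l(\bx)$ belongs to this set because $\bx$ is typical. The entry is arbitrary if $\hat\bx(l,b)$ is undefined. The rate is at most $H(F_l|X_l)+\delta_\epsilon+o(1)$.

User $l$ knows $W_l$, and so knows the rank of $h_l(\bX_l^{(j)})$ in it. It reads the entry of that rank as an index in $\cT(F_l|\bX_l^{(j)})$. By \eqref{eq:resolved}, the result is $f_l(\bX^{(j)})$ whenever segment $j$ is resolved. By Lemma~\ref{lem:list}, some choice of the maps makes the expected fraction of unresolved segments $o(1)$, and this bounds the symbol error of every user.

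Apply Lemma~\ref{lem:order} with $Z_j=s(\bX^{(j)})$ and $a=H(S)-\gamma$. Its hypothesis holds by the law of large numbers. Since $W$ is a function of $\Omega$,
\[
\tfrac1NH(S^N|W)\ge\tfrac1NH(S^N|\Omega)\ge\min\{H(S),\theta_0\}-\gamma-o(1).
\]
Equivocations add over independent frames, and $\gamma$ is arbitrary. This proves achievability.

\textit{Converse:} In all converse proofs, $\eta$ denotes a quantity that tends to zero when $\delta\to0$ and $n\to\infty$. It may change from line to line. For any $R_c$, Fano's inequality applied to each symbol gives
\begin{equation}\label{eq:cutdown}
n(R_c+D_l+2\delta)\ge I(F_l^n;W_c,B_l|X_l^n)\ge n\big(H(F_l|X_l)-\eta\big).
\end{equation}
This proves \eqref{eq:down}. The next two lemmas also hold for any $R_c$.

\begin{lemma}\label{lem:sensitive}
If the demands are sensitive, then $H(X^n|W,X_{A^c}^n)\le n\eta$ for every cut $A$.
\end{lemma}

\begin{IEEEproof}
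Let $T_i=\big((W_l)_{l\in A},(X_{A^c,i'})_{i'\ne i}\big)$. It depends only on $X_{A,i}$ and on samples at other times, so $T_i-X_{A,i}-X_{A^c,i}$ is a Markov chain. The pair $(T_i,X_{A^c,i})$ determines $X_{A^c}^n$ and all the messages. Therefore $(\hat F_{l,i})_{l\in A^c}=\psi_i(T_i,X_{A^c,i})$ for some function $\psi_i$.

Call a value $x_A$ of positive probability \emph{consistent} with $t$ if
\[
\psi_i(t,x_{A^c})=\big(f_l(x_A,x_{A^c})\big)_{l\in A^c}\quad\text{whenever }P(x_A,x_{A^c})>0.
\]
By sensitivity, at most one value is consistent with $t$. Use it as an estimate of $X_{A,i}$ from $T_i$, and guess arbitrarily if there is none. If the estimate is wrong, then $X_{A,i}$ is not consistent with $T_i$. By the Markov chain, some user in $A^c$ then errs at time $i$ with conditional probability at least $p_{\min}$, the least positive value of $P$. So the error probability of the estimate, averaged over $i$, is at most $M\delta/p_{\min}$. Fano's inequality and the concavity of $h$ give
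\[
H(X^n|W,X_{A^c}^n)\le\sum_{i=1}^nH(X_{A,i}|T_i)\le n\eta,
\]
as claimed.
\end{IEEEproof}

The following decomposition is from \cite{cn}.

\begin{lemma}\label{lem:cn}
Let $Z$ be a function of $X^n$ with $H(Z|W,X_{A^c}^n)\le n\eta$ for every cut $A$. Put
\[
r_l=\tfrac1nH(W_l|W_1,\dots,W_{l-1})+\tfrac1nH(X_l^n|Z,W,X_1^n,\dots,X_{l-1}^n)+\eta.
\]
Then $r\in\cO$ and $\frac1nH(Z|W)=H(X)-r(\cM)+M\eta$.
\end{lemma}

\begin{IEEEproof}
For a cut $A$,
\[
nH(X_A|X_{A^c})=H(W|X_{A^c}^n)+H(Z|W,X_{A^c}^n)+H(X_A^n|Z,W,X_{A^c}^n).
\]
Expand the first and last terms by the chain rule over the users. Only users in $A$ contribute, and dropping conditioning bounds the total by $nr(A)$. The identity follows from $nH(X)=H(W)+H(Z|W)+H(X^n|Z,W)$.
\end{IEEEproof}

By Lemma~\ref{lem:sensitive} we may take $Z=X^n$ in Lemma~\ref{lem:cn}. The second term of $r_l$ is then zero, so $0\le r_l\le R_l+\delta+\eta$. Moreover,
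\[
\Delta-\delta\le\tfrac1nH(S^n|W)\le\min\{H(S),\,H(X)-r(\cM)+M\eta\}.
\]
Since $\cO$ is closed, a limit point of these vectors $r$ satisfies \eqref{eq:up} and \eqref{eq:equiv}. Theorem~\ref{thm:main} follows.

\textit{Proof of Corollary~\ref{cor:secure}:} Achievability is Theorem~\ref{thm:main} with $r$ of minimum sum. For the converse, the bound on $D_l$ is \eqref{eq:cutdown}, and $\Delta\le H(G)$ is immediate. Every $A^c$ contains a user who estimates $G^n$, so Fano's inequality gives $H(G^n|W,X_{A^c}^n)\le n\eta$. Lemma~\ref{lem:cn} with $Z=G^n$ then yields $\frac1nH(G^n|W)\le C+M\eta$.

\section{Proof of Theorem~\ref{thm:broadcast}}\label{app:broadcast}
We prove a delivery lemma that will also be used for Theorem~\ref{thm:key}. Fix $P_{V|X}$ with $\mathcal V$ finite. By the covering lemma \cite{ek}, there are a set $\cC\subseteq\mathcal V^L$ and a map $c:\mathcal X^L\to\cC$ such that
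\begin{equation}\label{eq:quant}
|\cC|\le2^{L(I(V;X)+\gamma)},\qquad\Pr\big((c(\bX),\bX)\in\cT\big)\to1.
\end{equation}
They are fixed independently of all the random maps.

\begin{lemma}\label{lem:deliver}
Use the uplink of Appendix~\ref{app:binning}. Suppose that $R_c+D_l\ge I(V;X|X_l)$ for all $l$. If $R_c>0$, suppose also that $I(V;X_l)+D_l\ge\theta_0$ for all $l$. Then there is a frame code, with downlink rates at most $R_c+o(1)$ and $D_l+2\gamma+o(1)$, in which user $l$ forms estimates $\hat{\mathbf V}_l^{(j)}\in\cC$ satisfying
\[
\frac1m\sum_{j=1}^m\sum_{l\in\cM}\Pr\big(\hat{\mathbf V}_l^{(j)}\ne c(\bX^{(j)})\big)=o(1).
\]
\end{lemma}

\begin{IEEEproof}
Draw further independent uniformly random maps
\[
\pi_0:\cC\to[1:m\lceil2^{LR_c}\rceil],\qquad \pi_l:\cC\to[1:\lceil2^{L(D_l+2\gamma)}\rceil],\quad l\in\cM.
\]
The relay broadcasts the set $W_c=\{\pi_0(c(\hat\bx(1,b))):b\in W_1\}$, skipping undefined terms. The reply $B_l$ lists $\pi_l(c(\hat\bx(l,b)))$ in increasing order of $b\in W_l$, with arbitrary entries for undefined terms. Counting subsets as in Appendix~\ref{app:binning} gives the stated rates.

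For segment $j$, user $l$ looks for a unique $\bv\in\cC$ that passes three tests:
\begin{itemize}
\item $(\bv,\bX_l^{(j)})$ is typical,
\item $\pi_0(\bv)\in W_c$,
\item $\pi_l(\bv)$ equals the entry of $B_l$ for $b=h_l(\bX_l^{(j)})$.
\end{itemize}
By symmetry take $j=1$. With probability $1-o(1)$ this segment is resolved and is jointly typical with $c(\bX^{(1)})$. The correct codeword then passes, by \eqref{eq:resolved}. It remains to bound the probability that segment 1 is resolved and some $\bv\ne c(\bX^{(1)})$ passes.

Such a $\bv$ passes the third test with conditional probability at most $2^{-L(D_l+2\gamma)}$, given the source and all the other maps. If $R_c=0$, then by \eqref{eq:jt} the total probability is at most
\[
|\cC|\,2^{-L(I(V;X_l)-\delta_\epsilon)}\,2^{-L(D_l+2\gamma)}\le2^{-L(\gamma-\delta_\epsilon)}.
\]

Now let $R_c>0$. If $\bv\notin c(\cL)$, then $\pi_0(\bv)$ was not used in forming $W_c$. It passes the second test with conditional probability at most $2^{-LR_c}$. These codewords contribute at most
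\[
|\cC|\,2^{-L(I(V;X_l)-\delta_\epsilon)}\,2^{-L(R_c+D_l+2\gamma)}\le2^{-L(\gamma-\delta_\epsilon)}.
\]
For the other codewords, let $\cL'\subseteq\cL$ be the list that would be formed from segments $2,\dots,m$ alone. It is independent of $\bX^{(1)}$. When segment 1 is resolved, no other member of $\cL$ uses any of its bin indices, so $\cL\setminus\{\bX^{(1)}\}\subseteq\cL'$. Every wrong codeword in $c(\cL)$ then lies in $c(\cL')$. By \eqref{eq:jt} and Lemma~\ref{lem:list}, for large $L$ these contribute at most
\[
\mathrm E|\cL'|\;2^{-L(I(V;X_l)-\delta_\epsilon)}\,2^{-L(D_l+2\gamma)}\le4\cdot2^{-L(2\gamma-\delta_\epsilon)},
\]
where we used $\mathrm E|\cL'|\le2m\le4\cdot2^{L\theta_0}$. The average error vanishes, so some choice of all the maps has the required property.
\end{IEEEproof}

To prove Theorem~\ref{thm:broadcast}, take $V=G$. Then $I(V;X|X_l)=H(G|X_l)$ and $\theta_0\le C\le I(G;X_l)$, so Lemma~\ref{lem:deliver} applies. A typical pair contains no symbol pair of probability zero. Hence $c(\bX)=g(\bX)$ with probability $1-o(1)$, and the symbol error vanishes. The equivocation is as in Appendix~\ref{app:main}, because the uplink is the same. The converse consists of \eqref{eq:cutdown} and Lemmas~\ref{lem:sensitive} and~\ref{lem:cn}, used as before.

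\section{Proof of Theorem~\ref{thm:key}}\label{app:key}
We use the following standard combination of Slepian--Wolf coding and privacy amplification \cite{sw}, \cite[Ch.~17]{ck}.

\begin{lemma}\label{lem:pa}
Consider $t$ i.i.d.\ copies of finite random variables $(Y_1,\dots,Y_M,E)$. Let $\beta>\max_lH(Y_1|Y_l)$ and $0<\kappa<H(Y_1|E)-\beta$. There are functions $\Phi$ and $K$ of $Y_1^t$, where $\Phi$ takes at most $2^{t\beta}$ values and $K$ takes values in a set $\mathcal K$ of size $\lceil2^{t\kappa}\rceil$, with the following properties as $t\to\infty$. For every $l$, $Y_1^t$ is recoverable from $(\Phi,Y_l^t)$ with vanishing error probability, and $\log|\mathcal K|-H(K|\Phi,E^t)\to0$.
\end{lemma}

\textit{Achievability:} Assume $R_k>0$. Start from a point $r\in\cO$ of minimum sum, for which $\theta_0=C\ge R_k$. If $R_c=0$, keep this point. If $R_c>0$, increase $r_1$ until $\theta_0=R_k$. In both cases \eqref{eq:k1} and \eqref{eq:k2} give the hypotheses of Lemma~\ref{lem:deliver}. Use its code as the first round, and put
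\[
Y_0=\big(c(\bX^{(j)})\big)_{j\le m},\qquad Y_l=\big(\hat{\mathbf V}_l^{(j)}\big)_{j\le m}.
\]
Fano's inequality for each segment gives $H(Y_0|Y_1)=o(N)$ and $H(Y_1|Y_l)=o(N)$ for all $l$.

Let $a=I(V;X)-\gamma$. At most $2^{La}$ values of $c(\bX)$ have probability above $2^{-La}$. By \eqref{eq:jt} and \eqref{eq:quant}, their total probability is at most
\begin{equation}\label{eq:spread}
o(1)+2^{La}\,2^{-L(I(V;X)-\delta_\epsilon)}=o(1).
\end{equation}
So Lemma~\ref{lem:order} applies to $Y_0$, and \eqref{eq:k3} gives
\[
H(Y_1|\Omega)\ge H(Y_0|\Omega)-H(Y_0|Y_1)\ge N\big(R_k-\gamma-o(1)\big).
\]

Fix a large $L$ and run the first round on $t$ frames in parallel. Apply Lemma~\ref{lem:pa} with $E=\Omega$, $\beta=\max_lH(Y_1|Y_l)+1$ and $\kappa=H(Y_1|\Omega)-\beta-1$. In the second round user~1 uploads $\Phi$, and the relay forwards it to each user. This adds $\beta/N=o(1)$ to the rates. All users then obtain $K$ with probability tending to one, at key rate $\kappa/N\ge R_k-\gamma-o(1)$. The relay's entire view $W$ is a function of $(\Omega^t,\Phi)$, so
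\[
I(K_1,\dots,K_M;W)\le I(K;\Omega^t,\Phi)+H(K_2,\dots,K_M|K_1).
\]
Both terms are sublinear in $t$, the second by Fano's inequality. This proves \eqref{eq:keydef}.

\textit{Converse:} The downlink messages are functions of the uplink messages. If the latter were announced publicly, the users could simulate the relay. This would be a public discussion protocol with the same keys and the same leakage, so $R_k\le C$ by the converse of \cite{cn}.

Let $K=K_1$ and $V_i=(K,W_c,X_{\cM}^{i-1})$. The key is a function of $X^n$, so it takes at most $|\mathcal X|^n$ values. Fano's inequality gives $H(K|X_l^n,W_c,B_l)\le n\eta$. Since the source is i.i.d.,
\[
H(K)\le H(K,W_c)=\sum_iI(V_i;X_{\cM,i}),\qquad I(K,W_c;X_l^n)\le\sum_iI(V_i;X_{l,i}).
\]
Subtracting the second relation from the equality in the first,
\[
\sum_iI(V_i;X_{\cM,i}|X_{l,i})\le H(K,W_c|X_l^n)\le n(R_c+D_l+\eta).
\]
Finally,
\begin{align*}
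H(K)&\overset{(a)}{\le}H(K|W_c)+n\delta\le I(K,W_c;X_l^n)+H(K|W_c,X_l^n)+n\delta\\
&\overset{(b)}{\le}\sum_iI(V_i;X_{l,i})+n(D_l+\eta),
\end{align*}
where $(a)$ uses the leakage constraint and the fact that $W_c$ is a function of $W$, and $(b)$ uses Fano's inequality and the rate of $B_l$.

Take $V=(V_T,T)$ for an independent uniform time index $T$. This gives \eqref{eq:k1}--\eqref{eq:k3} up to $\eta$. The support lemma \cite{ek} preserves $P$, $H(X|V)$ and the $M$ quantities $H(X_l|V)$ with $|\mathcal V|\le|\mathcal X|+M$. Compactness then lets $\eta$ tend to zero.

\section{Proof of Theorem~\ref{thm:oneround}}\label{app:oneround}
\textit{Achievability:} Assume $R_k>0$, and use frames with $\theta=I(U;X_2)-\gamma>0$. Superposition covering and the conditional typicality lemma \cite{ek} give the following:
\begin{itemize}
\item a set $\cC_V$ of at most $2^{L(I(V;X_1)+\gamma)}$ words $\bv$,
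\item a set of at most $2^{L(I(U;X_1)+2\gamma)}$ pairs $(\bv,\mathbf u)$ with $\bv\in\cC_V$,
\item a map from $\bX_1$ to one of these pairs, such that $(\bv,\mathbf u,\bX_1,\bX_2)$ is typical with probability $1-o(1)$.
\end{itemize}
User~1 uploads the set of the pairs chosen for its $m$ segments. By the subset count in Appendix~\ref{app:binning}, the rate is at most
\[
I(U;X_1)+2\gamma-\theta+o(1)=I(U;X_1|X_2)+3\gamma+o(1).
\]
User~2 uploads the set of its segments.

For each segment received from user~2, in lexicographic order, the relay looks for a unique uploaded pair that is jointly typical with it. Pairs chosen for other segments are independent of this segment, and $I(V,U;X_2)=I(U;X_2)$. By \eqref{eq:jt}, the relay fails to find the correct pair with probability at most $o(1)+m2^{-L(I(U;X_2)-\delta_\epsilon)}=o(1)$. It replies with a random bin index of $\bv$, of rate $D_2+2\gamma$. User~2 looks in this bin for a unique word of $\cC_V$ that is jointly typical with its segment. A wrong word qualifies with probability at most
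\[
|\cC_V|\,2^{-L(I(V;X_2)-\delta_\epsilon)}\,2^{-L(D_2+2\gamma)}=o(1).
\]
Fix a binning for which the average error is $o(1)$.

Let $Y_1$ be user~1's sequence of words $\bv$, and let $Y_2$ be user~2's estimate of it. Then $H(Y_1|Y_2)=o(N)$. The argument for \eqref{eq:spread}, with $X_1$ in place of $X$, and Lemma~\ref{lem:order} give
\[
\tfrac1NH(Y_1|\Omega)\ge\min\{I(V;X_1),I(U;X_2)\}-\gamma-o(1).
\]
Both uploads are functions of $\Omega$. Now apply Lemma~\ref{lem:pa} over many frames, as in Appendix~\ref{app:key}. Here $\Phi$ and $K$ depend only on $X_1^n$. User~1 can therefore attach $\Phi$ to its only upload, and the relay attaches it to its only reply.

\textit{Converse:} For any function $J$ of $X_1^n$, put $J_i=(J,X_1^{i-1})$. We have the Markov chains $J_i-X_{1,i}-X_{2,i}$ and $X_2^{i-1}-J_i-X_{2,i}$. Hence
\[
H(J)=\sum_iI(J_i;X_{1,i}),\qquad I(J;X_2^n)\le\sum_iI(J_i;X_{2,i}),
\]
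and so $H(J|X_2^n)\ge\sum_iI(J_i;X_{1,i}|X_{2,i})$.

Let $V_i$ and $U_i$ be the variables $J_i$ for $J=K_1$ and $J=(K_1,W_1)$, respectively. Then $V_i-U_i-X_{1,i}-X_{2,i}$. The key $K_2$ is a function of $(B_2,X_2^n)$, and also of $(W_1,X_2^n)$. Fano's inequality and the leakage constraint give
\begin{align*}
n(D_2+\eta)&\ge H(K_1|X_2^n)\ge\sum_iI(V_i;X_{1,i}|X_{2,i}),\\
n(R_1+\eta)&\ge H(K_1,W_1|X_2^n)\ge\sum_iI(U_i;X_{1,i}|X_{2,i}),\\
n(R_k-\delta)&\le H(K_1)=\sum_iI(V_i;X_{1,i}),\\
n(R_k-2\delta)&\le H(K_1|W_1)\le I(K_1,W_1;X_2^n)+n\eta\le\sum_iI(U_i;X_{2,i})+n\eta.
\end{align*}
Adding a uniform time index to both auxiliary variables and letting $\eta\to0$ completes the proof.

\end{document}
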